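# Active Exploration with Hidden Symmetries: the Price of an Unknown Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the benefit of abstraction survives when the agent does not know which abstraction is correct? We consider an agent that moves in a known, locally controllable Markov process in order to estimate a function of the state. The function is invariant under an unknown subgroup of a freely acting symmetry group, and this subgroup has at most $m$ orbits. If the subgroup is known, or if the agent can sample any state at will, accuracy $\epsilon$ costs about $m/\epsilon^2$ samples. We show that along a trajectory the minimax sample complexity is

$$\widetilde\Theta\big(m/\epsilon^2+(D/\epsilon)^{2/3}\big),$$

where $D$ is the largest diameter of the common refinement of two candidate abstractions. This holds for each environment and each family of normal candidate subgroups, in particular for every family when the group is abelian. At constant accuracy the worst case is $m^{4/3}$. Thus a symmetry that reduces the sample complexity by a factor $\Phi$ when known may reduce it by only $\Phi^{2/3}$ when hidden. One multiscale trajectory, independent of the candidates and of the observations, attains the upper bound. For short lists of candidates, we also prove the $m^{4/3}$ bound without normality.

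## 1. Introduction

In Active Exploration (AE), an agent estimates an unknown quantity $f$ over the states of a dynamical system, and can only measure $f$ where the dynamics take it (Tarbouriech & Lazaric, 2019). De Santi et al. (2024) showed how to exploit symmetries of $f$ by planning in an abstract MDP. They express the gain through the compression term $\Phi$, the ratio between the numbers of abstract and original states. Their analysis takes the abstraction as given, and they suggest learning it when it is not.

Often the symmetries of the dynamics are evident, while those of $f$ are not. Consider a ring of $S=m(m-1)$ measuring stations around a source of pollution. The dynamics are invariant under every rotation, but suppose we only know that the pollution repeats either every $m$ stations or every $m-1$. Without noise, $2m$ steps determine $f$ (Fine & Wilf, 1965). With noise and free access to all stations, $\widetilde O(m)$ samples give constant accuracy.

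Noise and dynamics together cost more. Within distance $r$ of the start, the signals $\cos(2\pi s/m)$ and $\cos(2\pi s/(m-1))$ differ by $O(r/m^2)$, although they are far apart on most of the ring. A trajectory of length $n$ collects information $O(n^3/m^4)$ about which one is present. It therefore needs $n\gtrsim m^{4/3}$. This leads to our question:

> *In a given environment, how many steps does it cost not to know the abstraction?*

The ring calculation is the classical $n^{-3/2}$ rate of frequency estimation. A general environment has no frequencies and no preferred direction of travel, and it may admit superpolynomially many abstractions. We show that the same obstruction nevertheless determines the answer. Our contributions are:

- A geometric quantity, the *joint diameter* $D$, that controls how well two abstractions can imitate each other near the initial state (Sec. 3 and 4).
- An algorithm whose trajectory explores all candidate abstractions at once (Sec. 5).
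- Upper and lower bounds that match, up to logarithms, in each environment with bounded local travel time. They give the sharp worst-case laws $m^{4/3}$ and $\Phi^{2/3}$ (Sec. 6.1 and 6.2).
- An adaptive algorithm attaining the exponent $4/3$ for a short list of arbitrary subgroups (Sec. 6.3).

## 2. Background and Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde O,\widetilde\Theta$ hides polylogarithmic factors in the parameters, including $S$.

**Active Exploration.** The agent knows a controlled Markov process $(\mathcal S,\mathcal A,P,s_0)$ with $S$ states. At each time $t=1,\dots,n$ it chooses an action and moves to a state $s_t$. It then receives a fresh observation in $[0,1]$, whose law depends only on $s_t$ and has mean $f(s_t)$. Finally it returns an estimate $\hat f$, with error

$$\xi_n=\frac1S\sum_{s}|\hat f(s)-f(s)|.$$

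We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of the uniform distribution on $\mathcal S$, so $\xi_n\le\|\hat f-f\|$. We set $\ell=\lceil\log_2(2nS)\rceil$.

**Geometry.** Two states are adjacent if some action leads from one to the other with positive probability. We assume that this undirected graph is connected. Its distance is $d$, and we put $|x|=d(s_0,x)$ and $B(r)=\{x:|x|\le r\}$.

**Symmetries and Abstractions.** A finite group $\Gamma$ acts on $\mathcal S$ and preserves $P$ up to state-dependent permutations of the actions. It therefore preserves $d$. For $\gamma\in\Gamma$, let $|\gamma|=d(s_0,\gamma s_0)$. This length is subadditive and satisfies $|\gamma^{-1}|=|\gamma|$.

A subgroup $G\le\Gamma$ defines an MDP homomorphism whose abstract states are the $G$-orbits (Ravindran & Barto, 2001). Let $m_G$ be their number, and let $V_G$ be the space of functions that are constant on each orbit. Paths in the quotient graph $\mathcal S/G$ lift to $\mathcal S$, so

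$$\text{every $G$-orbit comes within distance $m_G-1$ of every state.}\tag{1}$$

## 3. Problem Setting

We make two assumptions throughout.

**Assumption 1 (Free Action).** If $\gamma s=s$ for some state $s$, then $\gamma=1$.

All $G$-orbits then have the same size. This is the equal-stabilizer condition of De Santi et al. (2024, Sec. 6.2), after factoring out the common stabilizer.

**Assumption 2 (Local Controllability).** Whenever $d(s,s')\le1$, some policy started at $s$ reaches $s'$ at a positive time whose expectation is at most $\tau$.

We call one execution of such a policy a *move*. Reversible deterministic dynamics with a "stay" action have $\tau=1$. The stochastic diffusion environment of De Santi et al. has $\tau=O(1)$. We do not assume ergodicity.

The agent is given a family $\mathcal G$ of candidate subgroups. It is told that $f\in V_G$ for some $G\in\mathcal G$.

**Definition 1 (Sample Complexity).** $n^*(\epsilon)$ is the least $n$ for which some algorithm guarantees $\mathbb P(\xi_n\le\epsilon)\ge3/4$ for every such $f$ and all observation laws.

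**Definition 2 (Joint Diameter).** For $G,G'\le\Gamma$, let

$$D(G,G')=\operatorname{diam}\big(\mathcal S/(G\cap G')\big).$$

We write $D=\max_{G,G'\in\mathcal G}D(G,G')$, $\;m=\max_{G\in\mathcal G}m_G$ and $\Phi=m/S$.

Freeness gives $Gx\cap G'x=(G\cap G')x$. Hence $\mathcal S/(G\cap G')$ is the coarsest common refinement of the two abstractions, and

$$D<\min\{S,m^2\}.\tag{2}$$

## 4. From Local Agreement to Global Agreement

An agent that confuses two candidates makes an error $F\in V_G+V_{G'}$. We need to know how visible such an error is near $s_0$. For an integer $R\ge1$, define a probability distribution and a norm by

$$\kappa(x)\propto e^{-|x|/R},\qquad \|F\|_\kappa^2=\sum_x\kappa(x)F(x)^2.$$

In this section, $G$ and $G'$ are normal subgroups of $\Gamma$ with at most $R$ orbits each. The proofs are in Appendix A.

**Proposition 1 (Extrapolation).** Every $F\in V_G+V_{G'}$ satisfies

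$$\|F\|\le40\big(1+D(G,G')/R\big)\,\|F\|_\kappa .$$

This is a stable form of the Fine–Wilf theorem, and it suggests sampling from $\kappa$ with $R\approx n$. However, one independent sample from $\kappa$ can cost about $R$ steps, so the agent can afford only a few. The remaining samples must be strongly correlated. The next result shows that $F$ cannot concentrate in a region that such samples would miss.

Call a distribution *$\theta$-spread* for $G$ if it gives each $G$-orbit mass at most $\theta/m_G$.

**Proposition 2 (No Concentration).** Let $\nu$ be $\theta$-spread for $G$ and $G'$, and supported within distance $R$ of a state $z$. Every $F\in V_G+V_{G'}$ satisfies

$$\mathbb E_\nu F^2\le C\theta\,(\ell+|z|/R)^2\,\|F\|_\kappa^2 .$$

## 5. Hidden-Geometry Active Exploration (HGAE)

The algorithm is built from random jumps that spread over the orbits of every subgroup. The proofs for this section are in Appendix B.

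**Lemma 1 (Jump Kernels).** For each integer $r\ge1$ there is a symmetric, stochastic, $\Gamma$-invariant matrix $W^{(r)}$ on $\mathcal S$ with the following properties. It depends only on $d,r,\ell$. It vanishes when $d(x,y)>2\ell r$. Each of its rows is $9\max\{1,m_G/r\}$-spread for every $G\le\Gamma$.

Fix sufficiently large absolute constants $C_0,C_1,C_2$, in that order, with $C_0$ an integer. Let $M=2^J$ be the largest power of two with $C_1\tau\ell^8M\le n$. Set

$$R=4\ell M,\qquad q=C_0\ell^6,\qquad N=qM,\qquad \mathcal G_M=\{G\in\mathcal G:m_G\le M\},$$

$$\alpha_G=C_2\ell\sqrt{m_G/N},\qquad \beta_{GG'}=C_2\ell\,\frac{1+D(G,G')/R}{\sqrt N}.$$

> **Algorithm 1 (HGAE)**
>
> 1. Draw $q$ independent states from $\kappa$ conditioned on $B(15\ell R)$. They form level $J$ of a tree rooted at $s_0$.
> 2. For $j=J,\dots,1$, give each node $z$ of level $j$ two independent children drawn from $W^{(2^j)}(z,\cdot)$. Let $v_1,\dots,v_N$ be the leaves.
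> 3. Traverse the tree depth first, moving along shortest paths. Record two observations $y_i,y_i'$ at each leaf $v_i$.
> 4. For $G\in\mathcal G_M$, let $\hat f_G$ be the orbit-wise average of the $y_i$.
> 5. For $G,G'\in\mathcal G_M$, let $\tilde f_{GG'}$ be the least-squares fit to the $y_i'$ in $V_G+V_{G'}$.
> 6. Call $G$ *plausible* if, for every $G'\in\mathcal G_M$,
> $$|\langle \hat f_G-\hat f_{G'},\,\tilde f_{GG'}-\hat f_G\rangle|\le(\alpha_G+\beta_{GG'})\,\|\hat f_G-\hat f_{G'}\|.$$
> 7. Return $\hat f_H$ for a plausible $H$ with the fewest orbits.

If the budget runs out or a step is undefined, the algorithm returns $0$.

Each level has twice as many jumps as the previous one, at half the scale. All levels therefore have the same travel allowance. The trajectory does not depend on $\Gamma$, on $\mathcal G$ or on the observations.

**Proposition 3 (Simultaneous Coverage).** Suppose that all candidates are normal. With probability at least $19/20$, for all $G,G'\in\mathcal G_M$ and all $F\in V_G+V_{G'}$,

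$$\frac1N\sum_{i=1}^NF(v_i)^2\ge\frac1{4e}\|F\|_\kappa^2 .$$

## 6. Theoretical Analysis

The proofs for this section are in Appendix C.

### 6.1 Minimax Error

**Theorem 1 (Upper Bound).** Suppose that all candidates are normal in $\Gamma$. Let $f\in V_G$ with $G\in\mathcal G$, and put

$$D_G=\max\{D(G,G'):G'\in\mathcal G,\ m_{G'}\le m_G\}.$$

With probability at least $3/4$, HGAE achieves

$$\xi_n\le C\ell^9\left(\sqrt{\frac{\tau m_G}{n}}+D_G\Big(\frac\tau n\Big)^{3/2}\right).$$

The bound adapts to the true subgroup. One may therefore take $\mathcal G$ to consist of all normal subgroups, with no prior bound on $m_G$. The proof has three steps.

**Step 1.** By Proposition 3, every orbit of every candidate in $\mathcal G_M$ is sampled often. Hence $\hat f_G$ is accurate for the true $G$.

**Step 2.** By Propositions 1 and 3, least squares estimates any fixed unit linear functional of $f\in V_G+V_{G'}$ to accuracy $\beta_{GG'}$.

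**Step 3.** Comparing two candidates requires only one such functional. This is why no dimension factor multiplies $D_G$.

Both terms are necessary in every environment, even for adaptive algorithms.

**Theorem 2 (Lower Bound).** Fix any environment, any nonempty family of normal candidates and any algorithm. There is an admissible $f$, with Bernoulli observations, such that with probability at least $1/3$,

$$\xi_n\ge c\min\left\{1,\ \sqrt{\frac mn}+\frac{D}{n^{3/2}\log(2m)}\right\}.$$

Solving both bounds for $n$ gives the main result.

> **Corollary 1 (Sample Complexity).** For normal candidates and $\epsilon$ below an absolute constant,
> $$c\left(\frac m{\epsilon^2}+\Big(\frac{D}{\epsilon\log 2m}\Big)^{2/3}\right)\le n^*(\epsilon)\le\widetilde O\left(\tau\Big[\frac m{\epsilon^2}+\Big(\frac D\epsilon\Big)^{2/3}\Big]\right).$$

### 6.2 Geometric Compression under Hidden Symmetries

In this subsection, $\tau=O(1)$. A known abstraction corresponds to $\mathcal G=\{G\}$. Then $D<m$, and the sample complexity is $\widetilde\Theta(\Phi S/\epsilon^2)$. For a hidden abstraction, (2) gives $D\le m^2$ and $D\le m\sqrt S=\Phi S^{3/2}$. The ring of Section 1 has $D=m(m-1)/2$ and attains both bounds up to constants.

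**Corollary 2 (Worst-Case Price).** For normal candidates and a small constant $\epsilon$,

$$n^*(\epsilon)=\widetilde O(m^{4/3})\qquad\text{and}\qquad n^*(\epsilon)=\widetilde O(\Phi^{2/3}S).$$

Both bounds are attained, up to logarithms, on a ring with two candidates.

Corollary 1 also identifies cases in which the price is at most polylogarithmic:

- The candidates are nested, so that $D<m$.
- The agent can move directly between any two states, so that $D\le1$.
- The compression is mild, namely $\Phi\ge S^{-1/3}$.
- The required accuracy is high, namely $\epsilon\le m^{-1/4}$.

**Rotations, Reflections and Translations.** Suppose that $\Gamma$ has an abelian subgroup $\Gamma_0$ of index $i$. Replacing each candidate $G$ by $G\cap\Gamma_0$ multiplies its number of orbits by at most $i$. Applying Theorem 1 to $\Gamma_0$ gives

$$n^*(\epsilon)=\widetilde O\big(im/\epsilon^2+(im)^{4/3}/\epsilon^{2/3}\big)$$

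for arbitrary candidates. Only $\Gamma_0$ needs to act freely. This covers all symmetries of a ring ($i=2$), and the translations, rotations and reflections of a square toroidal grid ($i=8$).

### 6.3 Beyond Normal Subgroups

For short lists, the exponent $4/3$ holds in every group.

**Theorem 3 (Arbitrary Candidates).** For any family $\mathcal G$ of subgroups of $\Gamma$ and any $\epsilon\in(0,1)$,

$$n^*(\epsilon)\le C\tau|\mathcal G|\log^2(2m|\mathcal G|)\left(\frac m{\epsilon^2}+\frac{m^{4/3}}{\epsilon^{2/3}}\right).$$

The same budget guarantees $\max_s|\hat f(s)-f(s)|\le\epsilon$ with probability at least $3/4$.

This bound does not depend on $S$. The algorithm is adaptive: whenever two candidates disagree, it finds by bisection two nearby states that refute one of them.

## 7. Related Works

**Active Exploration and Abstraction.** AE is due to Tarbouriech & Lazaric (2019). Mutný et al. (2023) study it with a known kernel. The closest work is De Santi et al. (2024), from which we take the model of symmetry and the term $\Phi$. They bound the optimization gap of a design objective for a known homomorphism. We bound the estimation error itself, and our proofs do not use their results. Mazouz et al. (2026) study how symmetry changes the sample complexity of reward maximization.

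**Symmetry Discovery.** Two recent results show that an unknown symmetry can be free. Soleymani et al. (2026) match the known-group rate for finite-dimensional regression with independent samples. Tahmasebi & Weber (2026) match the known-group trajectory length for noiseless system identification, under a separation condition. Theorem 2 shows that the analogous statement fails in AE, where noise and movement constraints occur together. Tran et al. (2024) study hidden symmetries in linear bandits. There the obstacle is the number of candidates, whereas ours appears with two.

**Periods and Automata.** The $n^{-3/2}$ rate for estimating a period is classical (see Hall et al., 2000; Castillo, 2007). The proof of Theorem 3 uses the stabilization argument of Moore (1956), the minimum-degree bound on diameter (Erdős et al., 1989), and bisection in the manner of Rivest & Schapire (1993).

**Techniques.** Spending equal effort at all scales is the principle of Lévy search (Guinard & Korman, 2021). Lemma 1 uses matrix scaling (Sinkhorn, 1964). The selection rule combines the pairwise linear comparisons of Goldenshluger (2009) with the rule of Lepski (1991). The lower bound uses the methods of Assouad and Le Cam (Tsybakov, 2009) and the random-set construction of Bourgain (1985).

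## 8. Conclusions

For normal candidates, the cost of not knowing an abstraction is governed by one number, the joint diameter. It can be polynomially larger than the cost of estimation under a known abstraction, and one fixed multiscale trajectory attains it up to logarithms. Two limitations remain.

**Long Lists of Non-Normal Subgroups.** In a general group, Theorem 3 pays a factor $|\mathcal G|$. We do not know whether a power of $\log S$ would suffice.

**Logarithms and Travel Times.** We have not optimized the power of $\ell$, and HGAE enumerates pairs of candidates. The two sides of Corollary 1 also differ by a factor $\tau$, so the characterization is sharp only when local moves are fast.

## Appendix A. Proofs for Section 4

We first record two facts. By (1), any two $G$-orbits contain points $x,x'$ with $d(x,x')\le R$. Summing $\kappa(\gamma x)\le e\,\kappa(\gamma x')$ over $\gamma\in G$ shows that their masses differ by a factor at most $e$. Hence, for every $G$-orbit $O$ and every $u\in V_G$,

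$$\frac1{e\,m_G}\le\kappa(O)\le\frac e{m_G},\qquad e^{-1}\|u\|^2\le\|u\|_\kappa^2\le e\|u\|^2.\tag{3}$$

The same holds for $G'$.

**Lemma 2.** Let $F\in V_G+V_{G'}$ and $\gamma\in G$. Then $F\circ\gamma-F\in V_{G'}$, and

$$\Delta(\gamma):=\|F\circ\gamma-F\|\le10\lceil|\gamma|/R\rceil\,\|F\|_\kappa .$$

*Proof.* Write $F=u+u'$ with $u\in V_G$ and $u'\in V_{G'}$. Then $F\circ\gamma-F=u'\circ\gamma-u'$, which lies in $V_{G'}$ because $G'$ is normal.

Suppose first that $|\gamma|\le3R$. Since $|\gamma^{-1}x|=d(\gamma s_0,x)\ge|x|-3R$, we have $\|F\circ\gamma\|_\kappa\le e^{3/2}\|F\|_\kappa$. By (3),

$$\Delta(\gamma)\le\sqrt e\,(e^{3/2}+1)\|F\|_\kappa\le10\|F\|_\kappa .$$

For general $\gamma\ne1$, let $p=\lceil|\gamma|/R\rceil$. Take points $x_0=s_0,\dots,x_p=\gamma s_0$ on a shortest path, with consecutive distances at most $R$. By (1), choose $\gamma_i\in G$ with $d(x_i,\gamma_is_0)\le R$, where $\gamma_0=1$ and $\gamma_p=\gamma$. Then $\gamma$ is the product of the $p$ elements $\gamma_{i-1}^{-1}\gamma_i$, each of length at most $3R$. The norm $\|\cdot\|$ is $\Gamma$-invariant, so $\Delta$ is subadditive, and the bound follows. ∎

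**Proof of Proposition 1.** Put $L=1+D(G,G')/R$. For each $\gamma\in G$, there is $h\in G\cap G'$ with $|h\gamma|\le D(G,G')$. Since $F\circ h=F$, Lemma 2 gives

$$\Delta(\gamma)=\Delta(h\gamma)\le10L\|F\|_\kappa .$$

Let $\bar F=|G|^{-1}\sum_{\gamma\in G}F\circ\gamma\in V_G$. By averaging, $F-\bar F$ lies in $V_{G'}$ and has norm at most $10L\|F\|_\kappa$. Using (3) for both subgroups,

$$\|\bar F\|\le\sqrt e\,\|\bar F\|_\kappa\le\sqrt e\,\|F\|_\kappa+e\|F-\bar F\|.$$

Thus $\|F\|\le(\sqrt e+10(e+1)L)\|F\|_\kappa\le40L\|F\|_\kappa$. ∎

**Proof of Proposition 2.** Choose $\gamma_0\in G$ with $d(\gamma_0s_0,z)\le R$. Draw $\gamma\in G$ with probability $\kappa(\gamma s_0)/\kappa(Gs_0)$, and put $h=\gamma\gamma_0^{-1}$. For every $x$,

$$F(x)^2\le2\,\mathbb E_\gamma F(hx)^2+2\,\mathbb E_\gamma\big(F(hx)-F(x)\big)^2.$$

We average both terms over $x\sim\nu$.

For $x$ in the support of $\nu$, we have $d(hx,\gamma s_0)=d(x,\gamma_0s_0)\le2R$. Hence $\kappa(\gamma s_0)\le e^2\kappa(hx)$, and (3) gives

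$$\mathbb E_\gamma F(hx)^2\le e^3m_G\sum_{y\in Gx}\kappa(y)F(y)^2.$$

Since $\nu$ is $\theta$-spread for $G$, the $\nu$-average of this is at most $e^3\theta\|F\|_\kappa^2$.

For the second term, recall that $F\circ h-F\in V_{G'}$ and that $\nu$ is $\theta$-spread for $G'$. Since $|h|\le|\gamma|+|z|+R$, Lemma 2 gives

$$\mathbb E_\nu(F\circ h-F)^2\le\theta\Delta(h)^2\le100\,\theta\big(|\gamma|/R+|z|/R+2\big)^2\|F\|_\kappa^2 .$$

Each $\gamma$ has probability at most $e^{-|\gamma|/R}$, so $\mathbb P(|\gamma|>tR)\le Se^{-t}$. Therefore $\mathbb E(|\gamma|/R)^2\le C\ell^2$, which completes the proof. ∎

## Appendix B. Proofs for Section 5

**Proof of Lemma 1.** Consider the function

$$u\longmapsto\sum_{x,y}e^{u_x+u_y-d(x,y)/r}-2\sum_xu_x$$

on $\mathbb R^{\mathcal S}$. Its diagonal terms make it strictly convex and coercive. Its minimizer $u$ is therefore unique, and hence $\Gamma$-invariant. The first-order condition says that the symmetric matrix

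$$w(x,y)=e^{u_x+u_y-d(x,y)/r}$$

is stochastic. From $e^{-u_y}=\sum_xe^{u_x-d(x,y)/r}$ we see that $u$ is $(1/r)$-Lipschitz. From $w(x,x)\le1$ we get $u\le0$.

It follows that $w(x,Gy)\le e^2w(x,Gy')$ whenever $d(y,y')\le r$. The quotient graph is connected, so at least $\min\{r,m_G\}$ orbits come within distance $r$ of $y$. Thus

$$w(x,Gy)\le e^2/\min\{r,m_G\}.$$

Since $w(x,y)\le e^{-d(x,y)/r}$, each row has mass at most $Se^{-2\ell}\le1/S$ beyond distance $2\ell r$. Move this mass to the diagonal to obtain $W^{(r)}$. This preserves symmetry and invariance, and each orbit now has mass at most $(e^2+1)/\min\{r,m_G\}$. ∎

We use the following form of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $X_i$ be independent random positive semidefinite quadratic forms on a space of dimension $k$. Suppose that $A=\sum_i\mathbb EX_i$ is positive definite and that $X_i\le\rho A$ almost surely. Then, for $\delta\in(0,1)$,

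$$\mathbb P\Big(\sum_iX_i\not\ge(1-\delta)A\Big)\le k\,e^{-\delta^2/(2\rho)}.\tag{4}$$

**Proof of Proposition 3.** Fix $G,G'\in\mathcal G_M$. Let

$$\nu_j^z=\delta_zW^{(2^j)}W^{(2^{j-1})}\cdots W^{(2)}$$

be the law of a leaf below a node $z$ of level $j$, with $\nu_0^z=\delta_z$. It is supported within distance $4\ell M=R$ of $z$.

Each kernel is invariant and symmetric, and the orbits of a subgroup have equal sizes. Each kernel therefore induces a doubly stochastic matrix on those orbits, which cannot increase the largest orbit mass. Consequently $\nu_j^z$ is $(9M/2^j)$-spread for $G$ and $G'$. Every node has $|z|\le16\ell R$, so Proposition 2 gives

$$\mathbb E_{\nu_j^z}F^2\le C\ell^2\,2^{J-j}\|F\|_\kappa^2 .\tag{5}$$

For $0\le j\le J$, let $A_j(F)$ be the average of $\mathbb E_{\nu_j^z}F^2$ over the $q2^{J-j}$ nodes of level $j$. Let $A_{J+1}(F)=\mathbb E_\nu F^2$, where $\nu$ is the unconditional law of a leaf. Our goal is a lower bound on $A_0$.

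*The top level.* The product of the kernels is doubly stochastic and has range at most $R$. Hence $\nu(y)\ge\kappa(y)/e$ for $|y|\le(15\ell-1)R$. The remaining states contribute at most

$$e^{1-15\ell}S\|F\|^2\le1600\,e^{1-15\ell}S^3\|F\|_\kappa^2\le\tfrac12\|F\|_\kappa^2$$

to $\|F\|_\kappa^2$, by Proposition 1 and $D<S$. Thus $A_{J+1}\ge\|\cdot\|_\kappa^2/(2e)$.

*Descending the tree.* Set $\delta=1/(2\ell)$. We show that $A_j\ge(1-\delta)A_{j+1}$ for $j=J,\dots,0$. Since $J+1\le\ell$, these inequalities lose a factor at most $2$ in total.

Condition on the levels above $j$, and suppose that the earlier inequalities hold. Then $A_{j+1}\ge\|\cdot\|_\kappa^2/(4e)$. The form $A_j$ is a sum of independent forms with total mean $A_{j+1}$. By (5), each summand is at most $(C\ell^2/q)A_{j+1}$. By (4), the inequality at level $j$ fails with probability at most $2Me^{-cq/\ell^4}$.

Every subgroup has a generating set of size at most $\log_2|\Gamma|$, and $|\Gamma|\le S$. Hence $|\mathcal G|\le2^{\ell^2}$. With $q=C_0\ell^6$, a union bound over all levels and pairs gives total failure probability at most $1/20$. ∎

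## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 1

The error never exceeds $1$. If $M$ is undefined or $m_G>M$, the claimed bound exceeds $1$. We may therefore assume $G\in\mathcal G_M$.

*Travel.* The traversal, including two returns to each leaf, uses at most

$$30q\ell R+2\sum_{j=1}^Jq2^{J-j+1}\cdot2\ell2^j+2N\le Cq\ell^2M$$

moves. For $C_1$ large, Markov's inequality shows that it ends within $n$ steps with probability at least $19/20$. For the analysis, let it continue until it ends. Actions do not depend on observations, so the recorded observations are independent given the tree. Fix a tree satisfying the conclusion of Proposition 3.

*Step 1.* Apply Proposition 3 to the indicator of a $G$-orbit. By (3), the orbit contains at least $N/(4e^2m_G)$ leaves. Hoeffding's inequality and a union bound over orbits give $\|\hat f_G-f\|\le\alpha_G$ with probability at least $19/20$.

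*Step 2.* Fix $G'\in\mathcal G_M$. Least squares in $V_G+V_{G'}$ is an orthogonal projection in the empirical norm. By Propositions 1 and 3, the fit is unique. It is a linear map from Euclidean $\mathbb R^N$ to $(V_G+V_{G'},\|\cdot\|)$ of norm at most

$$C\big(1+D(G,G')/R\big)/\sqrt N,$$

and it returns $f$ on the noiseless data $(f(v_i))_i$.

Condition on the $y_i$ and put $u=\hat f_G-\hat f_{G'}$. Then

$$\langle u,\tilde f_{GG'}-f\rangle=\sum_ic_i\big(y_i'-f(v_i)\big),\qquad \Big(\sum_ic_i^2\Big)^{1/2}\le C\,\frac{1+D(G,G')/R}{\sqrt N}\,\|u\|.$$

Apply Hoeffding's inequality and a union bound over the at most $2^{\ell^2}$ choices of $G'$. With probability at least $19/20$, each of these sums has absolute value at most $\beta_{GG'}\|u\|$.

*Step 3.* On these events $G$ is plausible, so the selected $H$ has $m_H\le m_G$. Put $u=\hat f_G-\hat f_H$. Since both $G$ and $H$ are plausible,

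$$\|u\|^2=\langle u,\hat f_G-\tilde f_{GH}\rangle+\langle u,\tilde f_{GH}-\hat f_H\rangle\le(\alpha_G+\alpha_H+2\beta_{GH})\|u\|.$$

Hence $\xi_n\le3\alpha_G+2\beta_{GH}$. Finally, substitute $D(G,H)\le D_G$, $\;N\ge cn/(\tau\ell^2)$ and $R\ge cn/(\tau\ell^7)$. The four failure probabilities sum to at most $1/5$. ∎

### C.2 Proof of Theorem 2

For Bernoulli observations with means in $[1/4,3/4]$, the chain rule gives, for every algorithm,

$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f'})\le6\,\mathbb E_f\sum_{t=1}^n\big(f(s_t)-f'(s_t)\big)^2.\tag{6}$$

It suffices to prove the two terms of the bound separately.

**The first term.** Take $G\in\mathcal G$ with $m$ orbits, and let $a=\frac1{20}\min\{1,\sqrt{m/n}\}$. Let $f=\frac12\pm a$, with independent uniform signs on the orbits.

By (6), flipping the sign of a uniformly chosen orbit gives average divergence at most $24a^2n/m$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/5$. So the sign of $\hat f-\frac12$ is wrong on an expected fraction at least $2/5$ of the states. This fraction is at least $1/10$ with probability at least $1/3$, and then $\xi_n\ge a/10$. The same holds for some fixed choice of signs.

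**The second term.** If $n<m$ or $D\le4m$, the first term already gives the theorem. Assume otherwise, and take $G,G'\in\mathcal G$ with $D(G,G')=D$.

Let $Z=\mathcal S/(G\cap G')$, and let $z_0$ be the image of $s_0$. The group $\Gamma/(G\cap G')$ acts freely on $Z$ by isometries. Its normal subgroups

$$K=G/(G\cap G'),\qquad K'=G'/(G\cap G')$$

intersect trivially, so they commute. Also $|K|\le[\Gamma:G']\le m$.

For $h\in KK'$, write $|h|=d_Z(z_0,hz_0)$. Give $K$ the left-invariant metric $\varrho(k_1,k_2)=|k_1^{-1}k_2|$. By (1), its diameter $D'$ is at least $D-2m\ge D/2$.

*A slowly varying function on $K$.* Let $\mathrm{vol}(t)$ be the size of a closed ball of radius $t$ in $K$. Put $p=\lceil\log_2 2m\rceil$ and $b=D'/(5p)$. Since $|K|<2^p$, some $t\in\{0,b,\dots,(p-1)b\}$ satisfies $\mathrm{vol}(t+b)\le2\,\mathrm{vol}(t)$.

Let $Y\subseteq K$ contain each point independently with probability $1/(2\,\mathrm{vol}(t))$. With $\varrho(k,\emptyset)=\infty$, define

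$$\varphi(k)=\min\big\{1,\max\{0,(\varrho(k,Y)-t)/b\}\big\}.$$

This function is $(1/b)$-Lipschitz. At each point it equals $0$ with probability at least $1/3$, and $1$ with probability at least $1/4$. Its values at two points more than $2D'/5$ apart are independent. At least half of all pairs are that far apart, because $K$ contains two disjoint balls of radius $2D'/5$.

For some $Y$, the average of $|\varphi(k_1)-\varphi(k_2)|$ over all pairs is therefore at least $1/12$. Fix this $Y$. The triangle inequality gives

$$\frac1{|K|}\sum_k|\varphi(k)-\lambda|\ge\frac1{24}\qquad\text{for every }\lambda\in\mathbb R.\tag{7}$$

*Two hypotheses.* By (1), choose a representative $\omega$ of each $KK'$-orbit within distance $m$ of $z_0$. Every $z\in Z$ is then uniquely of the form $kk'\omega$. Again by (1), for each $k'\in K'$ choose $\iota(k')\in K$ with $|\iota(k')k'|\le m$. Define

$$f(z)=\tfrac12+a\,\varphi(\iota(k')),\qquad f'(z)=\tfrac12+a\,\varphi(k),\qquad a=\min\Big\{\frac14,\frac b{21n^{3/2}}\Big\},$$

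and lift both functions to $\mathcal S$. Then $f\in V_G$ and $f'\in V_{G'}$. By (7), their mean absolute difference is at least $a/24$.

Since $K$ and $K'$ commute,

$$\varrho(\iota(k'),k)=\big|(\iota(k')k')^{-1}kk'\big|\le m+|kk'|\le2m+d_Z(z_0,z).$$

The agent stays in $B(n)$, where this gives $|f-f'|\le3an/b$. By (6), the divergence is at most $54a^2n^3/b^2\le1/8$, so the total variation distance is at most $1/4$. Under one of the two hypotheses, $\xi_n\ge a/48$ with probability at least $3/8$. Since $b\ge cD/\log(2m)$, this proves the second term. ∎

### C.3 Proof of Theorem 3

**Lemma 3 (Short Chains).** Let $G,G'\le\Gamma$ have at most $m$ orbits each, and let $R\ge2m$ be an integer. Let $x,x'\in B(R)$ satisfy $Gx\cap G'x'\ne\emptyset$. Then there are states $x=x_0,\dots,x_L=x'$ in $B(R)$, with

$$L\le\max\{2,24m^2/R\},$$

such that any two consecutive states share a $G$-orbit or a $G'$-orbit.

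*Proof.* Let $\mathcal H_r$ be the simple bipartite graph whose two sides are the $G$-orbits and the $G'$-orbits, with an edge $\{Gv,G'v\}$ for each $v\in B(r)$. The vertices $Gx$ and $G'x'$ are adjacent in $\mathcal H_\infty$. A path between them in $\mathcal H_R$ with $L$ vertices gives the required chain, by choosing one state for each edge. If $\mathcal H_R=\mathcal H_\infty$ we can take $L=2$, so assume otherwise.

*Connectivity.* There are at most $2m$ vertices. Hence, for some $r<2m$, the graphs $\mathcal H_r$ and $\mathcal H_{r+1}$ have the same components.

Suppose that $Gv$ and $G'v$ are connected in $\mathcal H_r$, and let $v'$ be adjacent to $v$. The map $\gamma v\mapsto\gamma v'$ is well defined on $\Gamma v$ by freeness. It commutes with $\Gamma$ and moves each state by one step. All orbits on a path from $Gv$ to $G'v$ lie in $\Gamma v$, so the map sends this path to a walk in $\mathcal H_{r+1}$. Therefore $Gv'$ and $G'v'$ are connected in $\mathcal H_{r+1}$, and hence in $\mathcal H_r$.

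By induction from $s_0$, the graphs $\mathcal H_r$, $\mathcal H_R$ and $\mathcal H_\infty$ have the same components.

*Degrees.* The edges of $\mathcal H_\infty$ correspond bijectively to the vertices of $Z=\mathcal S/(G\cap G')$. Since $\mathcal H_R\ne\mathcal H_\infty$, there is a shortest path in $Z$ of length greater than $R$ starting at the image $z_0$ of $s_0$. Mark its vertices at distances $0,2m,4m,\dots$, up to $R-m$. There are at least $R/(4m)$ marks.

By (1), every orbit of $G$ or $G'$ contains a vertex of $Z$ within distance $m-1$ of each mark. These vertices are distinct and lie within distance $R$ of $z_0$. So $\mathcal H_R$ has minimum degree at least $R/(4m)$.

On a shortest path of $\mathcal H_R$, the neighborhoods of every third vertex are disjoint. Such a path therefore has at most $24m^2/R$ vertices. ∎

**Proof of Theorem 3.** Put $\eta=\epsilon/5$ and $R=\max\{2m,\lceil(m^2/\epsilon)^{2/3}\rceil\}$.

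The algorithm below estimates at most $Cm|\mathcal G|$ values of $f$. For each one that needs accuracy $\zeta$, it takes $C\zeta^{-2}\log(2m|\mathcal G|)$ fresh observations. By Hoeffding's inequality, all estimates are accurate with probability at least $7/8$. Assume this event.

*Initial estimates.* For each $G\in\mathcal G$, lift a spanning tree of $\mathcal S/G$ to a connected set of orbit representatives containing $s_0$. This set lies in $B(m)$. Tour it and estimate $f$ to accuracy $\eta$ at each representative. Extend these values to a function $\hat f_G\in V_G$.

*Elimination.* Suppose that two remaining candidates satisfy $|\hat f_G(s)-\hat f_{G'}(s)|>4\eta$ at some state $s$. The representatives $x\in Gs$ and $x'\in G's$ then satisfy $|f(x)-f(x')|>2\eta$.

Take the chain from Lemma 3. Let $\bar f_i$ be an estimate of $f(x_i)$ to accuracy $\eta/(4L)$, obtained only when needed. The inequality

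$$|\bar f_i-\bar f_j|>(j-i)\,\eta/L$$

holds for $(i,j)=(0,L)$. If it holds for an interval, it holds for one of the two halves. After $O(\log 2m)$ estimates, bisection finds an index $i$ with $|\bar f_i-\bar f_{i+1}|>\eta/L$. Then $f(x_i)\ne f(x_{i+1})$. Discard whichever of $G,G'$ places these two states in one orbit.

The true subgroup is never discarded. After fewer than $|\mathcal G|$ eliminations, all remaining estimates agree within $4\eta$ at every state. Each is then within $5\eta=\epsilon$ of $f$ at every state.

*Cost.* The initial estimates take $O(|\mathcal G|\,m\,\epsilon^{-2}\log(2m|\mathcal G|))$ moves. Each estimate in a bisection takes one round trip of length at most $2R$, and $O(L^2\epsilon^{-2}\log(2m|\mathcal G|))$ observations. Our choice of $R$ gives

$$R+L^2/\epsilon^2\le C\big(m/\epsilon^2+(m^2/\epsilon)^{2/3}\big).$$

Stop the algorithm if it exceeds the resulting total number of moves, which cannot happen on the assumed event. By Markov's inequality, $8\tau$ times that many steps suffice with probability at least $7/8$. This proves the theorem. ∎
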